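# Contextual Dynamic Pricing with Unknown Sparsity: Sharp Regret Frontiers with and without Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Jiang and Yu showed that pricing for $T$ consumers under a generalized linear demand model with $d$ features has optimal regret $\sqrt{dT}$ up to logarithms, where earlier policies gave $d\sqrt T$. We show that this improvement does not extend to a seller who knows only that some unknown number $s$ of the features matter. A policy that is optimal when no feature matters has regret of order $\min(s,\sqrt d)\sqrt T$ or more, up to logarithms, rather than $\sqrt{sT}$. Under $\epsilon$-local differential privacy (LDP), a single relevant feature already costs such a policy the full $d\sqrt T/\epsilon$.

More generally, we determine up to constants which regret guarantees can hold at all sparsity levels at once, with and without privacy. They are attained by policies that audit a fitted model before committing to it. The non-private frontier is governed by a detection boundary in which the classical $\sqrt d$ becomes $\sqrt{d/\log T}$, because a seller can choose whom to experiment on.

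**Keywords:** Dynamic pricing, Sparsity, Adaptation, Signal detection, Differential privacy.

## 1 Introduction

A seller who personalizes prices usually records many features and expects few of them to matter. Suppose that demand follows a generalized linear model (GLM) in which $s$ of $d$ features affect utility or price sensitivity. Ban and Keskin (2021) obtained regret $\widetilde O(s\sqrt T)$ without knowledge of the relevant features. Zhao, Jiang and Yu (2024), ZJY below, found that for $s=d$ the optimal rate is only $\sqrt{dT}$, and that it is $d\sqrt T/\epsilon$ under $\epsilon$-LDP. They trace the gap to a shortage of price experiments: the seller should run about $\sqrt{dT}$ of them rather than $\sqrt T$. In a sparse model this prescription requires knowing $s$. We ask whether the data can supply that knowledge in time.

To see the obstacle, take linear demand $y_t=2-p_t+(1-p_t)v^\top z_t+\varepsilon_t$, with features $z_t$ and a sparse vector $v$. If $v=0$, the regret is $\sum_t(1-p_t)^2$. The same sum measures the information gathered about $v$. A policy with regret $\tau$ at $v=0$ therefore has the equivalent of $\tau$ observations with which to notice that $v\ne0$. If a vector with $\|v\|^2=D/\tau$ can escape notice, the policy loses $TD/\tau$. The difficulty is to find $D$, since the seller sees each consumer's features before deciding whether to experiment.

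### 1.1 Our contributions

Write
$$\Gamma_s=s\log(ed/s),\qquad D_s(L)=s\log\Big(1+\frac{\sqrt{d/L}}{s}\Big),\qquad \Gamma_0=D_0(L)=0 .$$

First, we prove that for every policy there is a $\tau\ge\sqrt T$ such that its worst-case regret over $s$-sparse models is, for all $s$, at least of order
$$\Phi_s(\tau)=\tau+\sqrt{T\Gamma_s}+\frac T\tau D_s\big(\log(eT/\tau)\big).\tag{1}$$
The bound covers linear, logistic and Poisson demand, and it allows any dependence of prices on features and history.

Second, we prove the corresponding bound under $\epsilon$-LDP, with $\tau\ge\sqrt T/\epsilon$ and
$$\Phi^\epsilon_s(\tau)=\tau+\frac{\sqrt{sdT}}{\epsilon}+\frac{dT}{\epsilon^2\tau}\,\mathbb I(s\ge1).\tag{2}$$

Third, for each $\tau$ we give policies that attain (1) and (2) for all $s$ simultaneously. Neither lower bound can therefore be improved by more than a constant. Corollary 4.1 states the conditions. The table shows some of the resulting rates.

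| Setting | $s$ known | $s$ unknown, optimal at $s=0$ |
|---|---|---|
| No privacy, $1\le s\le d^{1/3}$ | $\sqrt{sT\log d}$ | $s\sqrt T\log d$ |
| No privacy, $\sqrt d\le s\le d^{2/3}$ | $\sqrt{sT\log d}$ | $\sqrt{dT/\log T}$ |
| $\epsilon$-LDP, $1\le s\le d$ | $\sqrt{sdT}/\epsilon$ | $d\sqrt T/\epsilon$ |

**Literature review.** The closest work concerns sparse pricing, model selection in bandits and sparse detection. Section S.1 discusses it and credits the ideas we borrow.

Sections 2 and 3 present the policies, and Section 4 the lower bounds. All proofs are in the supplement that follows Section 5.

### 1.2 Notation

We write $[d]=\{1,\dots,d\}$, $\|\cdot\|$ for the Euclidean norm and $\Pi_\Theta$ for Euclidean projection. The positive constants $c,C$ may change from line to line. They, and the constants hidden in $\asymp$, depend only on the price range and on the quantities in Assumption 2.1.

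## 2 An adaptive upper bound on the regret

### 2.1 Problem setup

**Model setup.** Consumer $t\in[T]$ has features $z_t\in[-1,1]^d$, to which we add the intercept $z_{t0}=1$. The seller charges $p_t\in[l,u]\subset[0,\infty)$. A parameter $\theta=(\theta_j)_{j=0}^d$ consists of blocks $\theta_j=(\alpha_j,\beta_j)$, and the covariate $x_t$ has blocks $x_{tj}=z_{tj}(1,-p_t)$. Given $x_t$ and the past, the demand $y_t$ has density
$$\exp\{y\,x_t^\top\theta^*-\psi(x_t^\top\theta^*)\}$$
with respect to a known measure. A consumer with $\sum_{j=0}^dz_j\theta^*_j=(a,b)$ yields expected revenue $r(p,a,b)=p\psi'(a-bp)$. Put $u_x=\sqrt{1+u^2}$.

**Assumption 2.1.**

(a) The $z_t$ are i.i.d., and the eigenvalues of $(\mathbb Ez_{ti}z_{tj})_{i,j=0}^d$ lie in $[c_\lambda,C_\lambda]\subset(0,\infty)$.

(b) The function $\psi$ is finite on $\mathbb R$, hence smooth, and $\psi''>0$.

(c) For $(a,b)$ in a known compact convex set $\mathcal K\subset\mathbb R^2$ with nonempty interior, there is a price $\varphi(a,b)\in(l,u)$ such that
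$$r(\varphi(a,b),a,b)-r(p,a,b)\ge c_r\{p-\varphi(a,b)\}^2\quad\text{for all }p\in[l,u],$$
where $c_r>0$.

(d) The parameter $\theta^*$ lies in $\Theta=\{\theta:\sum_{j=0}^dz_j\theta_j\in\mathcal K\text{ for all }z\in[-1,1]^d\}$.

After dividing the features by $\sqrt{d+1}$, part (a) is the balanced covariance condition of ZJY. Part (c) holds for linear, logistic and Poisson demand whenever $b>0$ on $\mathcal K$ and the optimal prices are interior.

**Pricing policies and performance metric.** A policy is non-anticipating, may be randomized, and knows $T$. Let $R^\pi(\theta^*)$ be its expected revenue loss against a seller who knows $\theta^*$. Let $\Theta_s$ contain the $\theta\in\Theta$ with at most $s$ nonzero blocks among $j\in[d]$, and put
$$\mathcal R_s(\pi)=\sup_{\theta^*\in\Theta_s}R^\pi(\theta^*).$$

### 2.2 The EAC algorithm

An *experiment* charges a uniform price on $[l,u]$. Fix $y_0$ such that $G(\eta)=\mathbb P(y>y_0\mid x^\top\theta^*=\eta)$ lies in $(0,1)$. For an experiment define
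$$\widetilde y(\theta)=\mathbb I(y>y_0)-G(x^\top\theta),\qquad \widehat g(\theta)=\widetilde y(\theta)x,\qquad g(\theta)=\mathbb E\widehat g(\theta).$$
The function $G$ is smooth, and $G'=\operatorname{Cov}\{y,\mathbb I(y>y_0)\}>0$. Hence, on $\Theta$,
$$g(\theta)=\Sigma(\theta)(\theta^*-\theta),\qquad \kappa_1I\preceq\Sigma(\theta)\preceq\kappa_2I,\tag{3}$$
with $\Sigma(\theta)$ symmetric and known constants $\kappa_1>0$ and $\kappa_2\ge\max(1,2\kappa_1)$. Put
$$\rho=1-\kappa_1/\kappa_2,\qquad n_i=\lceil\rho^{-i}\rceil,\qquad c_1=1/(4u_x^2).$$

The explore-audit-commit (EAC) policy has a plain and a selective version. Every step uses new consumers.

> **Algorithm 1 (EAC).** Input: $\tau\in[\sqrt T,T]$ and a large constant $K$.
>
> Run epochs $n=\lceil\tau\rceil,2\lceil\tau\rceil,4\lceil\tau\rceil,\dots$. In epoch $n$, set $L=1$ (plain) or $L=\min\{\log(eT/n),d^{1/5}\}$ (selective), and
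> $$k=n^2/T,\qquad\Lambda=\log(e+d/k),\qquad H=\sqrt{d/L},\qquad J=H+k.$$
>
> **a. (Exploration)** Start from a fixed $\theta^{(0)}\in\Theta$. At step $i\ge1$, average $\widehat g(\theta^{(i-1)})$ over $n_i$ experiments to get $\bar g$, and set $\theta^{(i)}=\Pi_\Theta\mathcal S_i(\theta^{(i-1)}+\bar g/\kappa_2)$. The map $\mathcal S_i$ fixes block $0$ and sends each other block $w$ to $(1-\lambda_i/\|w\|)_+w$, where $\lambda_i^2=8\Lambda/(c_1n_i)$. Stop once $\rho^{-i}\ge n$, and call the result $\widehat\theta$.
>
> **b. (Audit)** Let $Y,Y',Y''$ each be $\sqrt n$ times an average of $\widehat g(\widehat\theta)$ over $n$ experiments.
>
> b1. Set $\omega_j=\min\{\exp(c_1\|Y_j'\|^2/16),\,J/k\}$ and $W_j=\omega_jY_j$. Set $V=0$ (plain) or $V_j=W_j\,\mathbb I(j\ge1,\|W_j\|^2\le H/L)$ (selective). The audit fails at once unless
> $$\|V\|^2/L+\|W-V\|^2\le KJ^2.\tag{4}$$
>
> b2. In the plain version set $U_1=0$. Otherwise let $h=1/(2u_x\sqrt KJ)$ and $M=\lceil e^{L/4}\rceil$. For each of the next $nM$ consumers, draw a uniform candidate price, form $x$, and compute $\phi=\prod_{j=1}^d(1+hV_j^\top x_j)-1$. Charge the candidate price with probability $q=\min(1,|\phi|/M)$, and otherwise price greedily under $\widehat\theta$. Let $U_1$ be $(hM\sqrt n)^{-1}$ times the sum of $\phi\,\widetilde y(\widehat\theta)/q$ over the consumers charged a candidate price.
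>
> b3. The audit passes if $U=U_1+\langle W-V,Y''\rangle\le KJ$.
>
> **c. (Exploitation)** If the audit passes, price greedily under $\widehat\theta$ until time $T$. Otherwise start the next epoch.

The statistic $U$ estimates a weighted squared norm of $\sqrt n\,g(\widehat\theta)$. The weights $\omega_j$ magnify errors that are concentrated on few features. Step b2 spends its experiments on the rare consumers whose features line up with the suspected error.

**Theorem 2.1.** *Under Assumption 2.1, plain EAC satisfies*
$$\mathcal R_s\le C\Big\{\tau+\sqrt{T\Gamma_s}+\frac T\tau D_s(L)\Big\}\quad\text{for all }0\le s\le d,$$
*with $L=1$. If the $d$ features are also independent and centered, selective EAC satisfies the same bound with $L=\min\{\log(eT/\tau),d^{1/5}\}$.*

With $\tau=\sqrt T$, a single policy has regret $O(\sqrt T\min\{1+s\log(ed),\sqrt d\})$. It thus meets both the Ban–Keskin rate and the ZJY rate, the latter without a logarithm.

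## 3 Adaptation under LDP constraints

We use Definition 3.1 of ZJY with $\epsilon\in(0,1]$. The price $p_t$ is drawn given $z_t$ and the earlier messages $w_{<t}$. The message $w_t$ is drawn from a kernel $Q_t(\cdot\mid o_t,w_{<t})$ on a standard Borel space, where $o_t=(z_t,p_t,y_t)$. The requirement is
$$Q_t(\cdot\mid o,w_{<t})\le e^\epsilon Q_t(\cdot\mid o',w_{<t})\quad\text{for all }o,o'.$$
The seller's own random seed is included as $w_0$.

### 3.1 The EAC-LDP algorithm

A consumer *reports* a number in $[-u_x,u_x]$ by releasing one of the two values $\pm u_x(e^\epsilon+1)/(e^\epsilon-1)$, with that number as the mean. This is $\epsilon$-LDP. No consumer reports more than once.

Let $\vartheta=\theta^{(i-1)}+g(\theta^{(i-1)})/\kappa_2$. An *$m$-estimate* of the block $\vartheta_j$ replaces each of the two entries of $g_j$ by an average of $m$ reports of the corresponding entry of $\widehat g_j$.

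> **Algorithm 2 (EAC-LDP).** Input: $\tau\in[\sqrt T/\epsilon,T]$ and large constants $K_1,K$.
>
> Use the epochs and step c of Algorithm 1, with $k=\epsilon^2n^2/(dT)$ and $\Lambda=\log(e+d/k)$.
>
> **a. (Exploration)** At step $i$, screen each block $j\ge1$ by drawing a $qn_i$-estimate for $q=1,\dots,\lceil\sqrt\Lambda\rceil$. As soon as one has norm at most $\lambda_i=\sqrt{K_1/(\epsilon^2n_i)}$, set the block to zero and stop screening it. Give block $0$ and each surviving block a new $n_i$-estimate. Project the result $\widetilde\theta$ onto $\Theta$ to get $\theta^{(i)}$. Stop once $\rho^{-i}\ge n/d$.
>
> If $k<1$, instead set all blocks $j\ge1$ to zero without screening, and stop once $\rho^{-i}\ge n$. In either case call the last iterate $\widehat\theta$.
>
> **b. (Audit)** Let $h_n=n/T+d/(\epsilon^2n)$. For $i=1,\dots,\lceil\sqrt n\rceil$, draw $\zeta_i\sim\mathcal N(0,I)$ and let $\bar\nu_i$ average $\lceil n/i^2\rceil$ reports of
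> $$\widetilde y(\widehat\theta)\operatorname{sign}(\zeta_i^\top x)\|x\|/\sqrt{d+1}.$$
> The audit passes if $\bar\nu_i^2\le Ki^4h_n/d$ for every $i$.

### 3.2 Regret upper bound of EAC-LDP

**Theorem 3.1.** *Under Assumption 2.1, EAC-LDP is $\epsilon$-LDP and satisfies $\mathcal R_s\le C\Phi_s^\epsilon(\tau)$ for all $0\le s\le d$.*

## 4 Lower bounds on the regret

In this section $z_t$ is uniform on $\{-1,1\}^d$, and the policy may know this. The demand family is any one satisfying Assumption 2.1.

**Theorem 4.1 (Non-private lower bound).** *Let $s\in[d]$ and $T\ge s^2\Gamma_s$.*

*(i) Every policy has $\mathcal R_s\ge c\sqrt{T\Gamma_s}$.*

*(ii) Let $\tau\in[\sqrt T,T]$ and $L=\log(eT/\tau)$, and suppose $\tau\ge\{LD_s(L)\}^2$. Every policy with $\mathcal R_0\le B\tau$ has*
$$\mathcal R_s\ge c_B\,TD_s(L)/\tau,$$
*where $c_B>0$ may also depend on $B$.*

Take $T=d^3$ and $s=\lfloor d^{1/3}\rfloor$. The theorem then rules out any guarantee $\mathcal R_s=\widetilde O((1+s)^a\sqrt T)$ for all $s$ with $a<1$. The linear dependence on $s$ in Ban and Keskin (2021) is thus necessary for an adaptive policy. The theorem also allows $d\gg T$.

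**Theorem 4.2 (Private lower bound).** *Let $s\in[d]$ and $T\ge d^4/\epsilon^2$.*

*(i) Every $\epsilon$-LDP policy has $\mathcal R_s\ge c\sqrt{sdT}/\epsilon$.*

*(ii) If moreover $\mathcal R_0\le B\tau$ with $\tau\ge\sqrt T/\epsilon$, then $\mathcal R_1\ge c_B\,dT/(\epsilon^2\tau)$.*

**Corollary 4.1 (The frontiers).** *Suppose $\log^5(eT)\le d\le T^{1/3}$. For every policy there is a $\tau\in[\sqrt T,T]$ with $\mathcal R_s\ge c\Phi_s(\tau)$ for all $0\le s\le d$. For every such $\tau$, some policy has $\mathcal R_s\le C\Phi_s(\tau)$ for all $s$.*

*For any $d$ and $T\ge d^4/\epsilon^2$, the same two statements hold for $\epsilon$-LDP policies, with $\Phi_s^\epsilon$ and $\tau\in[\sqrt T/\epsilon,T]$.*

Up to logarithms, $T\ge d^3$ and $T\ge d^4/\epsilon^2$ are the horizons that ZJY's explore-then-commit theorems require for balanced covariances.

**Sketch of proof for Theorem 4.1(ii).** The usual second-moment calculation for sparse detection needs a design that does not depend on the responses. We replace it by two steps.

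- **S1. The posterior mean stays small.** However consumers are selected, $z_{tj}^2=1$. A unit of squared price deviation therefore buys bounded information about any one coefficient (Lemma S.7).
- **S2. Detection goes through the posterior mean.** To leading order, evidence against $v=0$ accrues in proportion to $(\bar v^\top z_t)^2$, where $\bar v$ is the current posterior mean. Selecting $\tau$ consumers out of $T$ inflates this by a factor $O(\log(eT/\tau))$ (Lemma S.8).

## 5 Conclusion

The gain from $s\sqrt T$ to $\sqrt{sT}$ is available only to a seller who knows $s$ or accepts extra regret on simpler models. Formulas (1) and (2) give the terms of that exchange. Two questions remain open. We obtain the $\sqrt{\log T}$ gain from selecting consumers only for independent features, and our lower bounds do not cover short horizons.

---

# Supplementary Material

## S.1 Literature review

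### S.1.1 Dynamic pricing with many features

Lower bounds built on a price at which competing demand curves cross go back to Broder and Rusmevichientong (2012). Our perturbation of the demand curve is that of ZJY, with their one-hot features replaced by dense ones.

Ban and Keskin (2021) also state a lower bound of order $s\sqrt T$ for their own model. It does not carry over to bounded utilities with known $s$, as Theorem 2.1 with $\tau=\sqrt{T\Gamma_s}$ shows. Zhao, Jiang, Yu and Chen (2023) treat sparse GLM demand with an experiment length that depends on $s$. Chai et al. (2024) obtain dimension-free regret for linear demand under further assumptions. To our knowledge, the cost of adapting to $s$ in pricing has not been determined before.

### S.1.2 Model selection in bandits

Regret frontiers appear in Lattimore (2015) and Zhu and Nowak (2022). Foster et al. (2019) use the fact that a model can be tested with about $\sqrt d$ observations. Our audit builds on their idea.

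The closest lower bound is that of Marinov and Zimmert (2021), whose stochastic instance resembles our case $s=1$. Their stochastic frontier is proved for algorithms that decide whether to explore without looking at the context. For general algorithms, their testing bound loses a factor $T^N$ after $N$ exploratory rounds and so needs exponentially many alternatives. Lemma S.8 loses only $\log(eT/\tau)$, and Theorem 2.1 shows that this loss is real.

### S.1.3 Sparse detection and privacy

The passive detection boundary, of order $D_s(1)/n$, is studied by Baraud (2002), Ingster et al. (2010) and Collier et al. (2017). Nickl and van de Geer (2013) connect detection to the limits of adaptive confidence sets, and (1) is a decision-making counterpart of that connection. Testing with labels selected from a pool appears in Balcan et al. (2012). Our estimator adds soft thresholding to an update like that of Kakade et al. (2011).

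Lemma S.9 is a contraction inequality in the style of Duchi et al. (2018) and Acharya et al. (2023). ZJY introduced the weighting of such an inequality by price deviations in this model. Hiding one coordinate follows Shamir (2014). Sequential screening follows Haupt et al. (2011) and Acharya et al. (2022), and private testing with shared randomness follows Acharya et al. (2019).

## S.2 Technical details in Section 2

### S.2.1 Key technical results

Apply Assumption 2.1(c) at two points of $\mathcal K$, with optimal prices $\varphi,\varphi'$, and add the inequalities. Since the mixed derivatives of $r$ are bounded,
$$2c_r(\varphi-\varphi')^2\le C|\varphi-\varphi'|\,\|(a,b)-(a',b')\|.$$
So $\varphi$ is Lipschitz. Optimal prices are interior, so a greedy price under $\widehat\theta$ costs at most $C\|\Delta\|^2$ in expectation, where $\Delta=\widehat\theta-\theta^*$. An experiment costs at most $C$.

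The set $\Theta$ is convex and compact. Taking $z_j=\operatorname{sign}\alpha_j$ and then $z_j=\operatorname{sign}\beta_j$ shows that $\sum_j\|\theta_j\|\le C$ on $\Theta$. The set is invariant under $\theta_j\mapsto-\theta_j$ for each $j\ge1$, so $\Pi_\Theta$ keeps such a block zero if it is zero.

By (3), the exact update $\vartheta=\theta^{(i-1)}+g(\theta^{(i-1)})/\kappa_2$ satisfies
$$\|\vartheta-\theta^*\|\le\rho\|\theta^{(i-1)}-\theta^*\|.\tag{S1}$$
For an average $\bar g$ over $n$ experiments and any vector $w$, Hoeffding's inequality and Assumption 2.1(a) give
$$\mathbb P(\sqrt n\|\bar g_j-g_j\|>t)\le4e^{-c_1t^2},\qquad n\operatorname{Var}\langle w,\bar g\rangle\le C\|w\|^2.\tag{S2}$$

We analyze each epoch as if it ran to completion, which only overstates regret. The horizon ends before any epoch with $n>T$ begins. Below, $\theta^*\in\Theta_s$ and one epoch is fixed. Note that $k\ge1$ and $H\ge L^2\ge1$.

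**Lemma S.1.** *We have $\mathbb E\|\Delta\|^2\le C(s\Lambda+k)/n$ and $\mathbb E\#\{j\ge1:\Delta_j\ne0\}\le C(s+k/\Lambda)$.*

*Proof.* Let $\zeta=\{\bar g-g(\theta^{(i-1)})\}/\kappa_2$. The maps $\Pi_\Theta$ and $\mathcal S_i$ are nonexpansive, so
$$\|\theta^{(i)}-\theta^*\|\le\|\vartheta-\theta^*\|+\|\mathcal S_i(\theta^*+\zeta)-\theta^*\|.$$
Consider the second moment of the last term. By (S2), block $0$ contributes at most $C/n_i$, and each other nonzero block at most $C\Lambda/n_i$. Each zero block contributes $\mathbb E(\|\zeta_j\|-\lambda_i)_+^2\le Ce^{-2\Lambda}/n_i$. Also $de^{-2\Lambda}\le k/\Lambda$. Hence $a_i=(\mathbb E\|\theta^{(i)}-\theta^*\|^2)^{1/2}$ obeys
$$a_i\le\rho a_{i-1}+C\rho^{i/2}\sqrt{s\Lambda+k}.$$
Since $a_0\le C$, we get $a_i\le C\rho^{i/2}\sqrt{s\Lambda+k}$, which proves the first claim.

At the last step, a zero block of $\theta^*$ survives thresholding only if $\|\vartheta_j\|>\lambda_i/2$ or $\|\zeta_j\|>\lambda_i/2$. The expected number of such blocks is at most $4a_{i-1}^2/\lambda_i^2+4de^{-2\Lambda}\le C(s+k/\Lambda)$. ∎

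Put $\mu=\sqrt n\,g(\widehat\theta)$, so that $\|\mu\|^2\asymp n\|\Delta\|^2$ by (3).

**Lemma S.2.** *Condition on $\widehat\theta,Y,Y'$, and suppose (4) holds. Step b2 makes at most $2n$ experiments in expectation, and*
$$|\mathbb EU-\langle W,\mu\rangle|\le C\sqrt H\|\mu\|,\qquad\operatorname{Var}U\le CKJ^2,$$
*where $C$ does not depend on $K\ge1$.*

*Proof.* The term $\langle W-V,Y''\rangle$ has mean $\langle W-V,\mu\rangle$ and variance at most $CKJ^2$, by (S2) and (4). This settles the plain version.

In the selective version, fix the candidate price $p$ and put $m_j=hV_j^\top(1,-p)$. Then
$$\|m\|^2\le L/4,\qquad\|m\|_\infty\le hu_x\sqrt{H/L}\le1.$$
The product $\prod_j(1+m_jz_j)$ is nonnegative and has mean one. Hence $\mathbb E|\phi|\le2$ and $\mathbb E\phi^2\le e^{\|m\|^2}\le M$. The expected number of experiments is $nM\,\mathbb Eq\le2n$, and
$$\operatorname{Var}U_1\le\frac{M\,\mathbb E|\phi|+\mathbb E\phi^2}{h^2M}\le\frac3{h^2}\le CKJ^2.$$

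For the mean, keep $p$ fixed. Put $a_j=(1,-p)^\top\theta_j^*$ and $b_j=(1,-p)^\top\widehat\theta_j$ for $0\le j\le d$, and define
$$f(z)=G(a^\top z)-G(b^\top z),\qquad F(t)=\mathbb E\Big[f(z)\prod_{j\ge1}(1+tm_jz_j)\Big].$$
Averaged over $p$, the quantity $(\sqrt n/h)\{F(1)-F(0)\}$ equals $\mathbb EU_1$, and $(\sqrt n/h)F'(0)$ equals $\langle V,\mu\rangle$. It therefore suffices to bound, for $t\in[0,1]$,
$$F''(t)=\sum_{i\ne j}m_im_j\,\mathbb E\Big[f(z)z_iz_j\prod_{q\ne i,j}(1+tm_qz_q)\Big].$$

Since $z_i,z_j$ are independent and centered, we may replace $f$ in the $(i,j)$ term by
$$f-f|_{z_i=0}-f|_{z_j=0}+f|_{z_i=z_j=0}.$$
In absolute value this is at most $\sup_{z_i,z_j}|\partial_i\partial_jf|$. With $\gamma=a-b$ and $\sigma_j=|a_j|+|b_j|$,
$$|\partial_i\partial_jf|=|a_ia_jG''(a^\top z)-b_ib_jG''(b^\top z)|\le C\big(|\gamma_i|\sigma_j+\sigma_i|\gamma_j|+\sigma_i\sigma_j|\gamma^\top z|\big).$$
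Under the density $\prod_{q\ne i,j}(1+tm_qz_q)$, the remaining features are independent, with means at most $|m_q|$ in absolute value and variances at most one. So $\sup_{z_i,z_j}|\gamma^\top z|$ has mean at most $C(1+\|m\|)\|\gamma\|$. Using $\sum_j\sigma_j\le C$ and $\|m\|_\infty\le\min(1,\|m\|)$,
$$|F''(t)|\le C\|m\|_\infty\|m\|\,\|\gamma\|\le Ch\sqrt H\|\Delta\|.$$
Multiplying by $\sqrt n/h$ completes the proof. ∎

**Lemma S.3.** *For a sufficiently large constant $K$:*

*(i) If $k\ge\Gamma_s$, the audit fails with probability at most $1/4$.*

*(ii) In every epoch, $n\,\mathbb E[\|\Delta\|^2\,\mathbb I(\mathrm{pass})]\le C\{k+D_s(L)\}$.*

*Proof.* Let $Z=\sum_j\omega_j\|\mu_j\|^2$, so that $\|\mu\|^2\le Z\le(J/k)\|\mu\|^2$. By (S2),
$$\mathbb E[\langle W,\mu\rangle\mid\widehat\theta,Y']=Z,\qquad\operatorname{Var}[\langle W,\mu\rangle\mid\widehat\theta,Y']\le C\sum_j\omega_j^2\|\mu_j\|^2\le CJZ.\tag{S3}$$

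(i) In this part, constants do not depend on $K$. Since $k\ge\Gamma_s\ge s$, we have $s\Lambda\le2k$. Lemma S.1 then gives $\mathbb E\|\mu\|^2\le Ck$.

Condition on $\widehat\theta$. If $\|\mu_j\|\le1$, then (S2) and the independence of $Y$ and $Y'$ give $\mathbb E\|W_j\|^4\le C$. Such a block with $j\ge1$ adds at most $C/L+CL/H\le C/L$ to the mean of the left side of (4), and such a block with $j=0$ adds at most $C$. A block with $\|\mu_j\|>1$ adds at most $C(J/k)^2\|\mu_j\|^2$. The unconditional mean is therefore at most $CH^2+CJ^2/k\le CJ^2$. So (4) fails with probability at most $C/K$.

Next, $\mathbb EZ\le CJ$ and $\sqrt H\,\mathbb E\|\mu\|\le CJ$. By (S3) and Lemma S.2, $\mathbb E[|U|\,\mathbb I\{(4)\text{ holds}\}]\le C\sqrt KJ$. So step b3 fails with probability at most $C/\sqrt K$. Now fix $K$ large.

(ii) Condition on $\widehat\theta,Y'$. If $Z/J$ exceeds a large constant, then $KJ$ plus the bias in Lemma S.2 is at most $Z/2$. To pass, either $\langle W,\mu\rangle\le3Z/4$, or (4) holds and $U$ falls $Z/4$ below its mean in Lemma S.2. By Chebyshev's inequality this has probability at most $CJ/Z$. Hence, whatever the size of $Z$,
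$$\mathbb E[Z\,\mathbb I(\mathrm{pass})]\le CJ.\tag{S4}$$
If $s>H$, then $D_s(L)\ge H\log2$ and (S4) proves the claim. If $s=0$, Lemma S.1 proves it.

Let $1\le s\le H$, and let $S=\{0\}\cup\{j:\Delta_j\ne0\}$. By (3), $\kappa_1\|\Delta\|^2\le|\langle g(\widehat\theta),\Delta\rangle|$, so $n\|\Delta\|^2\le C\sum_{j\in S}\|\mu_j\|^2$.

Put $\varkappa=1+H/\max(s,k)\le J/k$. The blocks with $\omega_j\ge\varkappa$ contribute at most $Z/\varkappa$ to this sum. A block with $\omega_j<\varkappa$ has $\|Y'_j\|^2\le C\log\varkappa$, and so
$$\|\mu_j\|^2\le C\log\varkappa+2\|Y_j'-\mu_j\|^2.$$
By (S2), (S4) and Lemma S.1,
$$n\,\mathbb E[\|\Delta\|^2\,\mathbb I(\mathrm{pass})]\le CJ/\varkappa+C(s+k/\Lambda)(1+\log\varkappa).$$
The claim follows from $J/\varkappa\le2k+s$, $\log\varkappa\le\min\{\Lambda,\log(1+H/s)\}$ and $s\log2\le D_s(L)$. ∎

### S.2.2 Proof of Theorem 2.1

Let $P_n$ be the probability of reaching epoch $n$. Epochs use independent data. By Lemma S.3(i), $P_{2n}\le P_n/4$ once $n\ge\sqrt{T\Gamma_s}$. Hence
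$$\sum_nnP_n\le C(\tau+\sqrt{T\Gamma_s}).\tag{S5}$$

*Experiments.* An epoch makes at most $Cn$ experiments in expectation, so (S5) bounds their cost.

*Greedy prices in step b2.* By Lemma S.1 and $\|\Delta\|\le C$, these cost at most $CMk+CM\min(n,s\Lambda)$. Since $M\le C(T/n)^{1/4}$, we have $Mk\le Cn$, which (S5) covers. The other term vanishes if $s=0$.

If $1\le s\le n$, then $s/k\le T/n$, so $\Lambda\le\log(d/s)+\log(e+T/n)$. If $s>n$, then $n\le\Gamma_s$. In both cases $\min(n,s\Lambda)\le C\sqrt{n\Gamma_s\log(eT/n)}$. The sum over epochs is therefore at most
$$C\sqrt{T\Gamma_s}\sum_n(n/T)^{1/4}\sqrt{\log(eT/n)}\le C\sqrt{T\Gamma_s}.$$

*Exploitation.* Write $L_n$ for the value of $L$ in epoch $n$, and $L_\tau$ for its value in the theorem. By Lemma S.3(ii), the cost is at most
$$C\sum_nP_n\{n+TD_s(L_n)/n\}.$$
We have $L_\tau/L_n\le\log(en/\tau)$. Concavity of the logarithm then gives $D_s(L_n)\le D_s(L_\tau)\sqrt{\log(en/\tau)}$. Summing over epochs and using (S5) finishes the proof. ∎

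## S.3 Technical details in Section 3

**Lemma S.4.** *For a sufficiently large constant $K_1$, step a of Algorithm 2 makes at most $Cn\log(e+s/k)$ experiments in expectation. If $k\ge s$, then $\mathbb E\|\Delta\|^2\le Cn/T$.*

*Proof.* Suppose first that $k<1$. There are at most $Cn$ experiments, and $k\ge s$ forces $s=0$. In that case the root mean squared errors obey $a_i\le\rho a_{i-1}+C\rho^{i/2}/\epsilon$, by (S1). Hence $\mathbb E\|\Delta\|^2\le C/(\epsilon^2n)\le Cn/T$.

Now let $k\ge1$. Since $n\le T$, this implies $n\ge d$. By Hoeffding's inequality, an $m$-estimate errs by at least $t$ with probability at most $4e^{-c\epsilon^2mt^2}$. For large $K_1$ there are two consequences.

- A block with $\|\vartheta_j\|\le\lambda_i/2$ survives screen $q$ with probability at most $e^{-2q}$. It survives all screens with probability at most $e^{-\Lambda}\le k/d$, and it uses at most $Cn_i$ experiments in expectation.
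- A block with $\|\vartheta_j\|\ge2\lambda_i$ is set to zero with probability at most $\sum_{q\ge1}4e^{-c\epsilon^2qn_i\|\vartheta_j\|^2/4}\le C\lambda_i^2/\|\vartheta_j\|^2$.

Condition on $\theta^{(i-1)}$. The second fact gives $\mathbb E\|\widetilde\theta_j-\vartheta_j\|^2\le C\lambda_i^2$ for every block. By the first, a block $j\ge1$ survives with probability at most $4\|\vartheta_j\|^2/\lambda_i^2+k/d$. So, with $C$ independent of $K_1$,
$$\mathbb E\|\widetilde\theta_j\|^2\le(1+C/K_1)\|\vartheta_j\|^2+\frac{Ck}{d\epsilon^2n_i}.$$

Apply the last bound to the zero blocks $j\ge1$ of $\theta^*$, and the preceding bound to the other blocks. Fix $K_1$ so that $\rho\sqrt{1+C/K_1}\le\rho^{3/4}$. Minkowski's inequality and (S1) give
$$a_i\le\rho^{3/4}a_{i-1}+C\rho^{i/2}\sqrt{s+k}/\epsilon.$$
Hence $a_i^2\le C\rho^i(s+k)/\epsilon^2$. At the last step this is at most $C(s+k)d/(\epsilon^2n)$, which is at most $Cn/T$ when $k\ge s$.

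The expected number of blocks $j\ge1$ with $\|\vartheta_j\|>\lambda_i/2$ is at most
$$\min\{d,\;s+4a_{i-1}^2/\lambda_i^2\}\le C\min(d,s+k).$$
Each uses at most $C\Lambda n_i$ experiments. Since $\Lambda\min(d,k)\le Cd$, the total over all steps is at most $Cn(1+s\Lambda/d)$. For $s\ge1$, the bound $\Lambda\le\log(d/s)+\log(e+s/k)$ finishes the proof. ∎

**Lemma S.5.** *For a sufficiently large constant $K$, the private audit fails with probability at most $1/4$ when $k\ge s$. In every epoch, $\mathbb E[\|\Delta\|^2\,\mathbb I(\mathrm{pass})]\le Ch_n$.*

*Proof.* Condition on $\widehat\theta$. Put $g=g(\widehat\theta)$ and $f(x)=G(x^\top\theta^*)-G(x^\top\widehat\theta)$. Let $\nu(\zeta)$ be the mean of a report given $\zeta$.

For vectors $x,x'$ whose angle has cosine $t$,
$$\mathbb E[\operatorname{sign}(\zeta^\top x)\operatorname{sign}(\zeta^\top x')]=(2/\pi)\arcsin t,\qquad|\arcsin t-t|\le t^2.$$
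With $x'$ an independent copy of $x$, it follows that
$$(d+1)\mathbb E\nu^2\le\|g\|^2+\mathbb E\frac{|f(x)f(x')|(x^\top x')^2}{\|x\|\|x'\|}\le\|g\|^2+\mathbb E\frac{f(x)^2(x^\top x')^2}{\|x\|^2}\le C\|\Delta\|^2.$$
Given $\zeta_i$, the variance of $\bar\nu_i$ is at most $Ci^2/(\epsilon^2n)\le Ci^2h_n/d$. If $k\ge s$, Lemma S.4 thus gives $\mathbb E\bar\nu_i^2\le Ci^2h_n/d$ unconditionally. The failure probability is at most $\sum_iC/(Ki^2)$, which proves the first claim.

For the second, let $\Delta\ne0$ and $\chi=\zeta^\top g/\|g\|\sim\mathcal N(0,1)$. We have $\mathbb E[\operatorname{sign}(\zeta^\top x)\zeta]=\sqrt{2/\pi}\,x/\|x\|$. So Hölder's inequality gives, for any $t>0$,
$$c\|\Delta\|/\sqrt d\le\mathbb E[\nu\chi]\le t+(\mathbb E\nu^2)^{1/2}\{3\,\mathbb P(|\nu|>t)\}^{1/4}.$$
Hence $|\nu|\ge c\|\Delta\|/\sqrt d$ with probability at least $c$. By Chebyshev's inequality, there are constants $C',c'$ such that test $i$ fails with probability at least $c'$ whenever $\|\Delta\|^2\ge C'i^4h_n$.

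Let $i^*\ge0$ be the number of tests meeting this condition. Then $\|\Delta\|^2\le C(i^*+1)^4h_n$. When all tests meet it, this follows from $\|\Delta\|\le C$ and $h_n\ge1/n$. The tests are independent, so
$$\|\Delta\|^2\,\mathbb P(\mathrm{pass}\mid\widehat\theta)\le C(i^*+1)^4(1-c')^{i^*}h_n\le Ch_n.\qquad∎$$

**Proof of Theorem 3.1.** Each consumer releases at most one report, of a statistic chosen from earlier messages. This proves privacy.

Let $n^*=\sqrt{sdT}/\epsilon$, so that $s/k=(n^*/n)^2$. By Lemma S.5, $P_{2n}\le P_n/4$ for $n\ge n^*$. The audit uses at most $Cn$ experiments, so all experiments together cost at most
$$C\sum_nP_n\,n\log\{e+(n^*/n)^2\}\le C(\tau+n^*).$$
Exploitation costs at most
$$CT\sum_nP_nh_n\le C\{\tau+n^*+dT/(\epsilon^2\tau)\}.$$
For $s=0$, Lemma S.4 bounds it instead by $C\sum_nnP_n\le C\tau$. ∎

## S.4 Technical details in Section 4

### S.4.1 Lower bound construction

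Fix an interior point $(a_0,b_0)$ of $\mathcal K$, and let $p_0=\varphi(a_0,b_0)$. To $v\in\mathbb R^d$ attach the parameter
$$\theta_0=(a_0,b_0),\qquad\theta_j=v_j(p_0,1)\quad(j\in[d]).$$
It lies in $\Theta$ when $\|v\|_1\le c_0$, for a small constant $c_0$. Write $R(v)$ for the regret at this parameter, and put
$$\xi_t=v^\top z_t,\qquad\delta_t=p_0-p_t,\qquad N=\sum_t\delta_t^2,\qquad X=\sum_t\xi_t^2.$$
The natural parameter in round $t$ is $a_0-b_0p_t+\delta_t\xi_t$.

The revenue derivative at $p_0$ is $-\xi_tp_0\psi''(a_0-b_0p_0)$. Near $(p_0,a_0,b_0)$, the second derivative lies in $[-C,-c]$. Recall also that $\varphi$ is Lipschitz. After shrinking $c_0$, the mean value theorem shows that the optimal deviation $\delta_t^*=p_0-p_t^*$ satisfies $\delta_t^*\xi_t\ge c\xi_t^2$ and $|\delta_t^*|\le C|\xi_t|$. By Assumption 2.1(c),
$$R(v)\ge c_r\mathbb E_v\sum_t(\delta_t-\delta_t^*)^2,\qquad\mathbb E_vN\le CR(v)+CT\|v\|^2.\tag{S6}$$

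The likelihood ratio for shifting the natural parameter from $\eta$ to $\eta+h$ is $\ell_h(y)=e^{hy-\psi(\eta+h)+\psi(\eta)}$. All exponential moments are finite. So, uniformly for bounded $\eta$ and $h$, Taylor's theorem gives
$$\ell_h(y)=1+h\{y-\psi'(\eta)\}+\mathrm{rem},\qquad\mathbb E_\eta\,\mathrm{rem}^2\le Ch^4.\tag{S7}$$
In particular, $\mathbb E_\eta\ell_h^2\le e^{C_1h^2}$ for a constant $C_1\ge1$.

**The prior.** Take $s$ disjoint groups of $m=\lfloor d/s\rfloor$ coordinates, and a number $\gamma>0$ with $s\gamma\le c_0$. Independently in each group, $v$ is zero with probability $1/2$. Otherwise it equals $\pm\gamma e_j$, with the sign and the coordinate $j$ uniform.

Let $\bar{\mathbb P}$, $\bar{\mathbb E}$ and $\bar R$ denote averages over this prior, and put $\Psi=Ts\gamma^2$. Then
$$\mathcal R_s\ge\bar R,\qquad\bar{\mathbb E}X=\Psi/2,\qquad\bar{\mathbb E}X^2\le3\Psi^2.$$

Fix $v$ outside one group. Let $f_\circ$ and $f_{j\pm}$ be the densities of the seller's observations when that group is zero or $\pm\gamma e_j$. Their prior mixture $f$ satisfies $f\ge f_\circ/2$. The conditional posterior mean of $v_j$ is
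$$\gamma(f_{j+}-f_{j-})/(4mf).\tag{S8}$$

**Lemma S.6.** *There is a constant $c_2>0$ such that $\bar R\le c_2\Psi$ implies $\bar{\mathbb E}N\le C\Psi$ and $\bar{\mathbb E}\sum_t\delta_t\xi_t\ge c\Psi$.*

*Proof.* The first claim follows from (S6). For the second, (S6) and Cauchy–Schwarz give
$$\bar{\mathbb E}\sum_t\delta_t\xi_t\ge c\,\bar{\mathbb E}X-C(\bar R\,\bar{\mathbb E}X)^{1/2}.\qquad∎$$

### S.4.2 Proof of Theorem 4.1

Given a policy $\pi$ and $n>0$, let $\pi^n$ follow $\pi$ until the first round that would make $\sum_{i\le t}\delta_i^2>n$. From that round on, $\pi^n$ charges $p_0$. Under $\pi^n$ we always have $N\le n$. Coupling the two policies shows that $\pi^n$ switches exactly when $N>n$ under $\pi$.

Let $\mathcal H_t$ be the history of $\pi^n$ through round $t$, including its random seed. Let $\bar v_t=\bar{\mathbb E}[v\mid\mathcal H_t]$, which is a martingale.

**Lemma S.7.** *Under $\pi^n$, we have $\bar{\mathbb E}\|\bar v_T\|^2\le(s\gamma^2/m)(e^{C_1n\gamma^2}-1)$.*

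*Proof.* Fix $v$ outside one group. The ratio $f_{j\pm}/f_\circ$ is a product of one-round ratios $\ell_t$, with shifts $\pm\gamma\delta_tz_{tj}$. By (S7), $\prod_{i\le t}\ell_i^2e^{-C_1\gamma^2\delta_i^2}$ is a supermartingale under $f_\circ$. Since $N\le n$,
$$\int(f_{j\pm}-f_\circ)^2/f_\circ\le e^{C_1n\gamma^2}-1.$$
The second moment of (S8) is therefore
$$\frac{\gamma^2}{16m^2}\int\frac{(f_{j+}-f_{j-})^2}{f}\le\frac{\gamma^2}{2m^2}(e^{C_1n\gamma^2}-1).$$
By Jensen's inequality, this also bounds $\bar{\mathbb E}\bar v_{Tj}^2$. Sum over the $sm$ coordinates. ∎

**Lemma S.8.** *Suppose $L\ge1$ and $Te^{-L}\le n$. Under $\pi^n$, the laws of $\mathcal H_T$ satisfy*
$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)\le CnL\,\bar{\mathbb E}\|\bar v_T\|^2+CnL^2s^2\gamma^4.$$

*Proof.* Features have the same law under both measures, and prices are the same functions of the observations. Only demands contribute to the chain rule.

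The posterior of $v$ given $(\mathcal H_{t-1},z_t)$ equals its posterior given $\mathcal H_{t-1}$. Average (S7), with $h=\delta_t\xi_t$, over this posterior, and bound each divergence by the $\chi^2$ divergence. Since $|\delta_t|\le C$,
$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)\le C\,\bar{\mathbb E}\sum_t\delta_t^2(\bar v_{t-1}^\top z_t)^2+C\,\bar{\mathbb E}\sum_t\delta_t^2(v^\top z_t)^4.$$

Let $w_t$ be any random vector independent of $z_t$, and let $q\in\{1,2\}$. Given $w_t$, Hoeffding's inequality bounds the probability that $(w_t^\top z_t)^2>4L\|w_t\|^2$ by $2e^{-2L}$. By Cauchy–Schwarz, this event contributes at most $Ce^{-L}\|w_t\|^{2q}$ to the mean of $(w_t^\top z_t)^{2q}$. Use $|\delta_t|\le C$ on these events and $N\le n$ off them. This gives
$$\bar{\mathbb E}\sum_t\delta_t^2(w_t^\top z_t)^{2q}\le\{(4L)^qn+CTe^{-L}\}\,\bar{\mathbb E}\max_t\|w_t\|^{2q}.$$
For the first sum, take $w_t=\bar v_{t-1}$ and $q=1$, and apply Doob's inequality. For the second, take $w_t=v$ and $q=2$. ∎

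We use twice that $(1+x)^\eta-1\le\eta x$ for $x\ge0$ and $\eta\in(0,1)$.

**Proof of part (i).** Take $n=K\Psi$, and choose $\gamma$ so that $C_1n\gamma^2=\eta\log(1+m)$. Here $K\ge1$ and $\eta<1$ are constants fixed below. Then $\Psi\asymp\sqrt{T\Gamma_s}$. Also $(s\gamma)^4\le\eta s^2\Gamma_s/T\le\eta$, so the prior is admissible for small $\eta$.

Suppose that $\bar R\le c_2\Psi$, so that Lemma S.6 applies. Let $\delta_t^n$ be the deviations of the coupled policy $\pi^n$. Hölder's and Markov's inequalities give
$$\bar{\mathbb E}\sum_t(\delta_t-\delta_t^n)\xi_t\le(\bar{\mathbb E}N)^{1/2}(\bar{\mathbb E}X^2)^{1/4}\,\bar{\mathbb P}(N>n)^{1/4}\le CK^{-1/4}\Psi.$$
By Lemma S.7,
$$\bar{\mathbb E}\sum_t\delta_t^n\xi_t=\bar{\mathbb E}\sum_t\delta_t^n\,\bar v_{t-1}^\top z_t\le\big(nT\,\bar{\mathbb E}\|\bar v_T\|^2\big)^{1/2}\le\sqrt{K\eta}\,\Psi.$$
Taking $K$ large and then $\eta$ small contradicts Lemma S.6. Hence $\bar R>c_2\Psi$. ∎

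**Proof of part (ii).** Constants may now depend on $B$. Write $H=\sqrt{d/L}$ and $D=D_s(L)$.

The quantity $D_s(L)$ increases in $s$, never exceeds $H$, and is at least $H\log2$ when $s\ge H$. We may therefore replace $s$ by $\min(s,\lceil H\rceil)$. Then either $s=1$ or $D\ge s\log(3/2)$. In both cases $sD\le D+3D^2\le4\tau$.

By (S6), $\mathbb E_0N\le C\tau$. Take $n=K\tau$, with $K\ge1$ large enough that $\mathbb P_0(N>n)\le1/96$. Choose $\gamma$ so that
$$C_1n\gamma^2=\eta\log(1+H/s).$$
Then $(s\gamma)^2\le\eta sD/\tau\le4\eta$, so the prior is admissible for small $\eta$.

Both $n\gamma^2$ and $e^{C_1n\gamma^2}-1$ are at most $\eta H/s$. Lemmas S.7 and S.8 give, under $\pi^n$,
$$\mathrm{KL}(\bar{\mathbb P}\,\|\,\mathbb P_0)\le C\eta^2\frac{LH^2}{ms}+C\eta^2\frac{L^2D^2}{\tau}\le C\eta^2,$$
because $LH^2=d\le2ms$. Apply Pinsker's inequality to the event that $\pi^n$ switches. For small $\eta$, we get $\bar{\mathbb P}(N>n)\le1/48$ under $\pi$. Hence
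$$\bar{\mathbb E}[X\,\mathbb I(N\le n)]\ge\Psi/2-\sqrt{3\Psi^2/48}=\Psi/4.$$

Since $(\delta_t-\delta_t^*)^2\ge c\xi_t^2-\delta_t^2$, restricting (S6) to the event $\{N\le n\}$ yields
$$\mathcal R_s\ge c\Psi-Cn\ge c_3TD/\tau-C_3\tau.$$
If $c_3TD/\tau\ge2C_3\tau$, we are done. Otherwise $TD/\tau\le C\sqrt{TD}\le C\sqrt{T\Gamma_s}$, and part (i) applies. ∎

### S.4.3 Proof of Theorem 4.2

Let $\mathbb M_v$ be the law of the messages. Given $w_{<t}$, the law of $(z_t,p_t)$ does not depend on $v$.

**Lemma S.9.** *If $\|v\|_1+\gamma\le c_0$ and $d\gamma^2\le1$, then, for either sign,*
$$\sum_{j=1}^d\mathrm{KL}(\mathbb M_v\,\|\,\mathbb M_{v\pm\gamma e_j})\le C\epsilon^2\gamma^2\,\mathbb E_vN.$$

*Proof.* Condition on $w_{<t}$. Let $q(w\mid o)$ be the density of $Q_t(\cdot\mid o,w_{<t})$ with respect to the law of $w_t$ under $v$. By privacy, we may take $q\in[e^{-\epsilon},e^\epsilon]$.

Under $v\pm\gamma e_j$, the density of $w_t$ is $q_j(w)=\mathbb E_v[q(w\mid o_t)\ell_j]\ge e^{-1}$, where $\ell_j$ is the ratio (S7) with shift $\pm\gamma\delta_tz_{tj}$. The one-round divergence is thus at most $e\int(q_j-1)^2$, integrated against the law of $w_t$ under $v$.

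Let $\varepsilon_t$ be the centered demand under $v$. By (S7),
$$q_j(w)-1=\mathbb E_v[(q-1)(\ell_j-1)]=\pm\gamma\,\mathbb E_v[(q-1)\delta_t\varepsilon_tz_{tj}]+O(\epsilon\gamma^2\,\mathbb E_v\delta_t^2).$$
The $z_{tj}$ are orthonormal, so Bessel's inequality gives
$$\sum_j\{q_j(w)-1\}^2\le C\epsilon^2(\gamma^2+d\gamma^4)\,\mathbb E_v\delta_t^2.$$
Integrate over $w$ and apply the chain rule. ∎

**Proof of part (i).** Take $\gamma^4=\eta d/(\epsilon^2sT)$, so that $\Psi=\sqrt{\eta sdT}/\epsilon$. Since $T\ge d^4/\epsilon^2$, we have $d\gamma^2\le1$ and $(s+1)\gamma\le c_0$ for small $\eta$. Suppose that $\bar R\le c_2\Psi$, and now let $\bar v_t=\bar{\mathbb E}[v\mid w_{\le t}]$.

We have $\|\bar v_T\|^2\le\gamma\|\bar v_T\|_1$. Apply Jensen's inequality and (S8), and use that each group is zero with probability $1/2$. This gives
$$\bar{\mathbb E}\|\bar v_T\|^2\le\frac{\gamma^2}{m}\sum_{\pm}\sum_{j=1}^d\bar{\mathbb E}\,\mathrm{TV}(\mathbb M_v,\mathbb M_{v\pm\gamma e_j}).$$
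By Pinsker's inequality, Cauchy–Schwarz, and Lemmas S.6 and S.9, the right side is at most
$$\frac{C\gamma^2}{m}\sqrt{d\epsilon^2\gamma^2\Psi}\le Cs\gamma^2\sqrt\eta.$$
Hence
$$\bar{\mathbb E}\sum_t\delta_t\xi_t=\bar{\mathbb E}\sum_t\delta_t\,\bar v_{t-1}^\top z_t\le\big(\bar{\mathbb E}N\cdot T\,\bar{\mathbb E}\|\bar v_T\|^2\big)^{1/2}\le C\eta^{1/4}\Psi.$$
For small $\eta$ this contradicts Lemma S.6. ∎

**Proof of part (ii).** Take $\gamma^2=\eta d/(\epsilon^2\tau)\le\eta/d$. The variable $\widetilde N=\sum_t\mathbb E[\delta_t^2\mid w_{<t}]$ is the same function of the messages under every $v$. By (S6), $\mathbb E_0\widetilde N=\mathbb E_0N\le C\tau$. So $\mathbb P_0(\widetilde N>K\tau)\le1/4$ for a constant $K$.

By Lemma S.9, some $v=\gamma e_j$ has $\mathrm{KL}(\mathbb M_0\,\|\,\mathbb M_v)\le C\eta$. For small $\eta$, Pinsker's inequality gives $\mathbb P_v(\widetilde N\le K\tau)\ge1/2$. Here $|\xi_t|=\gamma$, so
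$$\sum_t\mathbb E_v[(\delta_t-\delta_t^*)^2\mid w_{<t}]\ge(cT\gamma^2-\widetilde N)_+.$$
By (S6), $\mathcal R_1\ge c_4dT/(\epsilon^2\tau)-C_4\tau$. If the first term is at least twice the second, we are done. Otherwise $dT/(\epsilon^2\tau)\le C\sqrt{dT}/\epsilon$, and part (i) with $s=1$ applies. ∎

### S.4.4 Proof of Corollary 4.1

The proofs of Theorems 4.1(i) and 4.2(i) use three facts about the perturbed features: they are orthonormal, they have modulus one, and $\mathbb E(v^\top z)^4\le3\|v\|^4$. All three hold for the intercept alone. Repeating those proofs with the intercept as the only perturbed feature, so that $s=m=d=1$, gives $\mathcal R_0\ge c\sqrt T$ in general and $\mathcal R_0\ge c\sqrt T/\epsilon$ under LDP.

Also $\mathcal R_0\le CT$. Let $\tau$ be the point of the stated interval nearest to $\mathcal R_0$. Then $\mathcal R_s\ge\mathcal R_0\asymp\tau$ for all $s$.

In the non-private case, $s^2\Gamma_s\le d^3\le T$ and $\{LD_s(L)\}^2\le dL\le d^{6/5}\le\tau$. So Theorem 4.1 applies to every $s\ge1$. In the private case, Theorem 4.2 applies directly. The upper bounds are Theorems 2.1 and 3.1. ∎
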